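# Finite-Memory Detection of Correlated Gaussian Signals in White Noise: The Best Asymptotic Relative Efficiency

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the memory needed for nearly optimal Bayesian detection of a stationary Gaussian signal in white Gaussian noise. The signal spectrum is known, bounded and nonconstant, and the signal-to-noise ratio is fixed. A detector reads $n$ samples once and keeps $\log_2 n+b$ bits between samples. It may be nonlinear, time-varying and randomized. Let $1-\Delta(b)$ be the largest asymptotic relative efficiency of such detectors, measured by the error exponent as $n\to\infty$. For a rational spectrum of order $d$, we show that $\Delta(b)$ lies between two constant multiples of $4^{-b/d}$. For every other spectrum, $\Delta(b)$ is not exponentially small in $b$. If the tail sums of the squared autocorrelation decay at least polynomially, we determine $\log(1/\Delta(b))$ for large $b$ up to a constant factor, in terms of the least-squares fit of the autocorrelation by damped exponentials. For an ideal band-limited signal this gives $\Delta(b)=\exp(-\Theta(b^{1/3}))$. Quantized recursive quadratic detectors attain these rates.

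**Keywords:** Finite-memory detection, error exponent, asymptotic relative efficiency (ARE), tandem network, rational approximation

## 1. INTRODUCTION

The subject of this paper is the memory needed to decide between the hypotheses
$$
\begin{aligned}
H_0&:\ y_i=w_i, && i=1,\dots,n,\\
H_1&:\ y_i=w_i+\theta s_i, && i=1,\dots,n.
\end{aligned}\tag{1}
$$
The noise is i.i.d. $\mathcal N(0,\sigma^2)$. The signal is an independent stationary Gaussian process with mean zero, variance one, known autocorrelation $r_j$ and bounded nonconstant spectrum $f$. The hypotheses are equally likely, the signal-to-noise ratio (SNR) $\theta^2/\sigma^2>0$ is fixed, and we take $\sigma=1$.

Suppose that the samples belong to sensors on a line, each of which passes one message to the next. The message is then the memory of the detector. The likelihood ratio couples all pairs of samples, so its direct evaluation requires storing all of them, unless the signal has a state-space model [2]. Poor and Chang [3] proposed banded quadratic detectors as a cheaper substitute. Sung, Tong and Poor [1] compared these with the optimal detector through the *asymptotic relative efficiency* (ARE), the ratio of the error exponents. For a Gauss–Markov signal at 10 dB, they found numerically that passing on a running sum and one sample is almost optimal. Their comparison concerns particular structures. It leaves open what efficiency is possible when only the size of the message is restricted.

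We answer that question up to constants. Let $1-\Delta(b)$ be the best ARE attainable with $\log_2n+b$ bits. For a rational spectrum of order $d$ we prove that
$$
\Delta(b)\asymp4^{-b/d}.
$$
Next let $\rho_k$ be the $\ell^2$ distance from $(r_j)_{j\ge1}$ to the impulse responses of stable filters of order $k$. If $\sum_{j>m}r_j^2$ decays at least as a power of $m$, then for large $b$
$$
\log\frac1{\Delta(b)}\asymp\min_{k\ge1}\Big\{\frac bk+\log\frac1{\rho_{k-1}}\Big\}.
$$
The implied constants depend on the spectrum and the SNR.

The main difficulty is the converse. A detector has to produce only one bit, and it need not compute any prescribed statistic. Moreover, its $\log_2n$ bits would suffice to run any fixed filter with vanishing error. We show that every nearly optimal detector contains both an accumulator and a predictor, and that the bits occupied by the first are unavailable to the second.

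Finite-memory testing goes back to Cover [4] and Hellman and Cover [5], and has mostly been studied for independent observations; see [6]. In that setting, Tay, Tsitsiklis and Win [7] proved that one-bit tandems have error exponent zero. Wu, Wang and Deng [8] recently showed that order $\log n$ states are needed to make one error probability exponentially small at fixed power in a Gaussian location problem. For correlated observations, Villard and Bianchi [9] found the exponent lost by finely quantizing each sample, and Penacho Riveiros *et al.* [10] studied likelihood ratios with a finite window. Neither restricts the total memory.

The link between Hankel singular values and the word length of linear filters is due to Mullis and Roberts [11]; an information-theoretic counterpart for linear systems appears in [12]. Song [13] determines the state dimension of linear predictors for power-law memory. Feng and Meng [14] bound the memory of finite-state generators by the chain rule for relative entropy, which we also use. The idea that a running sum consumes memory on several time scales comes from Braverman, Garg and Woodruff [15]. To our knowledge, matching memory bounds over all detectors for (1) were not known for any correlated signal.

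Section 2 collects facts about Toeplitz and Hankel matrices. Section 3 states and proves the main results. Section 4 gives examples, and Section 5 concludes.

## 2. PRELIMINARIES

We regard functions of frequency as functions of $z=e^{\mathrm i\omega}$. All of them have real Fourier coefficients, written $\phi_j$. The mean of $\phi$ over the circle is $\langle\phi\rangle$, and $\|\phi\|^2=\langle|\phi|^2\rangle$. We write
$$
[\phi]_+=\sum_{j\ge1}\phi_jz^j,\qquad \mathbf T_n(\phi)=[\phi_{i-j}]_{i,j=1}^n,\qquad(\phi*Y)_t=\sum_j\phi_jY_{t-j}.
$$
The space $H^\infty$ consists of the bounded functions with $\phi_j=0$ for $j<0$. A positive function $\Phi$ bounded away from $0$ and $\infty$ has a *spectral factor* $G$, with $|G|^2=\Phi$, $G^{\pm1}\in H^\infty$ and $\log G(0)=\frac12\langle\log\Phi\rangle$.

Logarithms are natural unless marked. The positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $f$ and $\theta$. The relation $x\asymp y$ means $cy\le x\le Cy$.

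**Definition 1.** Let $\mathcal R_k$ be the set of functions $\sum_{j\ge1}\mathbf c^T\mathbf A^{j-1}\mathbf b\,z^j$, where $\mathbf b,\mathbf c\in\mathbb R^k$ and $\mathbf A$ is a real $k\times k$ matrix with spectral radius less than one. Equivalently, these are the ratios $p/q$ of real polynomials of degree at most $k$, with $p(0)=0$ and $q\neq0$ on $|z|\le1$. Put
$$
\rho_k(\phi)=\inf_{R\in\mathcal R_k}\|[\phi]_+-R\|,\qquad\rho_k=\rho_k(f).
$$
The *order* $d\in\{1,2,\dots,\infty\}$ of $f$ is the least $k$ with $[f]_+\in\mathcal R_k$.

Thus $d<\infty$ exactly when $f$ is rational.

**Theorem 1 (Grenander and Szegő [16]; see [17] for bounded symbols).** *For bounded $\phi$ and $\chi$, we have $\|\mathbf T_n(\phi)\mathbf T_n(\chi)-\mathbf T_n(\phi\chi)\|_F=o(\sqrt n)$ in Frobenius norm. If $\phi$ is also positive and bounded away from zero, then*
$$
\|\mathbf T_n(\phi)^{-1}-\mathbf T_n(1/\phi)\|_F=o(\sqrt n),\qquad\log\det\mathbf T_n(\phi)=n\langle\log\phi\rangle+o(n).
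$$

**Theorem 2 (Kronecker; Adamjan, Arov and Krein [18, 19, 20]).** *Let $\phi$ be bounded. The Hankel matrix $[\phi_{i+j-1}]_{i,j\ge1}$ has rank at most $k$ if and only if $[\phi]_+\in\mathcal R_k$. If it has finite rank and singular values $\sigma_0\ge\sigma_1\ge\cdots$, then for each $k$ there are $R\in\mathcal R_k$ and $\chi\in H^\infty$ with $\|\phi-R-\bar\chi\|_\infty=\sigma_k$.*

A rank bound is preserved under limits, so $\rho_k(\phi)=0$ if and only if $[\phi]_+\in\mathcal R_k$.

The next lemma follows from the identity $dI/d\,\mathrm{snr}=\frac12\mathrm{mmse}$ and the monotonicity of the mmse.

**Lemma 1 (Guo, Shamai and Verdú [21]).** *Let $\mu$ have finite variance, and let $y-\mu\sim\mathcal N(0,v)$ be independent of $\mu$. Then $\mathbb E(\mu-\mathbb E[\mu|y])^2\le2vI(\mu;y)$.*

We also need to pass between a spectrum, its reciprocal and their factors. Analogous facts for Hankel singular values can be found in [20].

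**Lemma 2.** *Let $\Phi$ be positive and bounded away from $0$ and $\infty$, with spectral factor $G$. Then*
$$
\rho_k(\Phi)\asymp\rho_k(G)\asymp\rho_k(1/G)\asymp\rho_k(1/\Phi),
$$
*with constants depending only on the bounds of $\Phi$.*

*Proof:* For $O\in H^\infty$ and $R\in\mathcal R_k$, the function $[\bar OR]_+$ has coefficients $\mathbf c^T\mathbf A^{j-1}O(\mathbf A)\mathbf b$. Hence
$$
[\bar OR]_+\in\mathcal R_k,\qquad\rho_k(\bar O\phi)\le\|O\|_\infty\,\rho_k(\phi).\tag{2}
$$
This gives the first and third relations.

For the second, let $R\in\mathcal R_k$ and $P=G(0)+R$. After an arbitrarily small change in $R$, the function $P$ has no zero on the circle. Reflect its zeros inside the disc to the outside. This gives a rational function $K$ of degree at most $k$ with $|K|=|P|$, $K^{\pm1}\in H^\infty$ and $K(0)\ge G(0)$. Since $\langle P/G\rangle=1$,
$$
\|K/G-1\|^2=\|P/G\|^2-2K(0)/G(0)+1\le\|P/G-1\|^2.
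$$
By (2), $\rho_k(\bar K/K)=0$. Also $|\bar x/x-1|\le2|x-1|$ for complex $x\ne0$. Taking $x=K/G$, we obtain
$$
\rho_k(\bar G/G)\le\|\bar G/G-\bar K/K\|\le2\|1/G\|_\infty\|P-G\|.
$$
One more application of (2) yields $\rho_k(1/G)\le2\|1/G\|_\infty^2\rho_k(G)$. Exchanging $G$ and $1/G$ finishes the proof. ∎

## 3. ASYMPTOTIC RELATIVE EFFICIENCY WITH FINITE MEMORY

**Definition 2.** A *detector with $S$ states* starts from a fixed state $M_0$, updates
$$
M_t=\mathcal M_t(M_{t-1},y_t)\in\{1,\dots,S\},\qquad t=1,\dots,n,
$$
and decides from $M_n$. The maps are arbitrary measurable functions. They may depend on $t$, on $n$, and on a random seed independent of the data.

### 3.1 Error Exponent and ARE

The observations have spectrum $F_0=1$ under $H_0$ and $F_1=1+\theta^2f$ under $H_1$. Put $\boldsymbol\Sigma_j=\mathbf T_n(F_j)$ and
$$
h=1-1/F_1,\qquad\kappa=\tfrac12\langle\log F_1\rangle.
$$
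The error exponent of the optimal detector is the Chernoff information rate [1]
$$
E=\max_{0\le x\le1}\big\{x\kappa+\tfrac12\langle\log(1-xh)\rangle\big\}.
$$
The expression in braces is strictly concave and vanishes at both ends, so the maximizer $\lambda$ lies in $(0,1)$. For a sequence of detectors with average error probabilities $P_{e,n}$, define
$$
\mathrm{ARE}=\frac1E\liminf_{n\to\infty}\Big(-\frac1n\log P_{e,n}\Big),\qquad\Delta(b)=1-\sup\mathrm{ARE}.
$$
The supremum is over all sequences of detectors with $S\le2^bn$ states.

**Theorem 3.** *Let $f$ be bounded and nonconstant, of order $d$, and let $b\ge1$. If $d<\infty$, then*
$$
c\,4^{-b/d}\le\Delta(b)\le C\,4^{-b/d}.
$$
*If $d=\infty$, then for every $k\ge1$ there is $c_k>0$, independent of $b$, such that $\Delta(b)\ge c_k4^{-b/k}$.*

For general spectra we assume that, for some $0<\gamma<1$,
$$
\sum_{j>m}r_j^2\le Cm^{-\gamma},\qquad m\ge1.\tag{3}
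$$
This holds, for example, if $f$ is Hölder continuous or of bounded variation.

**Theorem 4.** *Let $f$ be bounded and nonconstant and satisfy (3). For all $b\ge1$ and $k\ge1$,*
$$
c\,\rho_{k-1}^2\,e^{-Cb/k}\le\Delta(b)\le C\big(\rho_k^2+e^{-cb/k}\big),\tag{4}
$$
*with constants independent of $b$ and $k$. Consequently, for all large $b$,*
$$
\log\frac1{\Delta(b)}\asymp\min_{k\ge1}\Big\{\frac bk+\log\frac1{\rho_{k-1}}\Big\}.\tag{5}
$$

The proofs occupy the rest of this section. They use the tilted spectrum $F_*=1/(1-\lambda h)\ge1$. From now on $G$ is its spectral factor, $\nu=G(0)$, and $a=1-\nu/G=\sum_{j\ge1}a_jz^j$ is its prediction filter. The first-order condition for $\lambda$ is $\langle hF_*\rangle=2\kappa$. Together with the definition of $E$, it gives
$$
\langle F_*\rangle=1+2\lambda\kappa,\qquad\langle F_*/F_1\rangle=1-2(1-\lambda)\kappa,\qquad E=\lambda\kappa-\log\nu.\tag{6}
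$$

**Lemma 3.** *We have $\rho_k(a)\asymp\rho_k(h)\asymp\rho_k$. Under (3), also $\sum_{j\ge1}\min(j,N)(a_j^2+h_j^2)\le CN^{1-\gamma}$.*

*Proof:* The first claim is Lemma 2 applied to $F_1$ and $F_*$. By Parseval's identity, the tail bound (3) for the coefficients of a function $\phi$ is equivalent to $\|\phi(\cdot+x)-\phi\|^2\le C|x|^\gamma$. This property is preserved by Lipschitz maps and by $[\cdot]_+$. Now $h$ and $\log F_*$ are Lipschitz functions of $f$. Moreover, $1/G=\exp(-\log\nu-[\log F_*]_+)$, and the exponent has nonpositive real part. So $h$ and $a$ satisfy the tail bound, and we sum it over $m<N$. ∎

### 3.2 Behavior of a Nearly Optimal Detector

Fix a small $\varepsilon>0$ and put $\eta=\sqrt\varepsilon$. In Sections 3.2 and 3.3, $n$ is sufficiently large given $\varepsilon$, and the detector satisfies
$$
P_{e,n}\le e^{-n(E-\varepsilon)}.\tag{7}
$$
By fixing the seed, we may assume that it is deterministic.

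We first attach a score to each state. Let $p$ be the standard normal density. Put $V_n(v)=0$ if the final state $v$ declares $H_1$, and $V_n(v)=-nE$ otherwise. Define recursively
$$
e^{V_{t-1}(v)}=\int e^{V_t(\mathcal M_t(v,y))}p(y)\,dy.
$$
Then
$$
\pi_t(y|v)=p(y)\exp\{V_t(\mathcal M_t(v,y))-V_{t-1}(v)\}
$$
is a probability density in $y$. It is a Doob transform of the noise law. Write $V_t=V_t(M_t)$, and define the centered scores $X_t(v)=V_t(v)-V_0-tE$ and $X_t=X_t(M_t)$.

Next we construct an input law $Q$ that drives $X_t$ to a random level. Let $\zeta_t$ be i.i.d. $\mathcal N(0,1)$, and set
$$
y_t=\mu_t+\nu\xi_t,\qquad\mu_t=\sum_{j<t}a_jy_{t-j},\qquad\xi_t=\sqrt{1+u_t}\,\zeta_t.
$$
Thus $\mathbf y=\mathbf T_n(G)\boldsymbol\xi$. To define the controls $u_t$, take a block length $N\ge A_0/\varepsilon$ that does not depend on $n$, where $A_0$ is a large constant. Put
$$
J=\lfloor n/(2N)\rfloor,\qquad t_j=jN,\qquad W=\lambda\kappa\eta N.
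$$
Draw a target $\tau$ uniformly from $[0,WJ/4]$, independently of the $\zeta_t$. Note that $WJ\asymp\eta n$.

- On block $j<J$, which is $(t_j,t_{j+1}]$, let $u_t=\eta$ if $X_{t_j}<\tau$, and $u_t=-\eta$ otherwise.
- After time $t_J$, let $u_t$ be the constant that makes $\sum_{t\le n}u_t=K_0\varepsilon n$, where $K_0=5/((1-\lambda)\kappa)$.

For small $\varepsilon$ we have $|u_t|\le2\eta$ throughout. Expectations below are under $Q$.

Let $q_t$ be the density of $y_t$ given $\tau$ and the past. Then $V_t-V_{t-1}=\ell_t+e_t$, where
$$
\ell_t=\log\frac{q_t(y_t)}{p(y_t)}=\frac{y_t^2-\zeta_t^2-\log(1+u_t)}2-\log\nu,\qquad e_t=\log\frac{\pi_t(y_t|M_{t-1})}{q_t(y_t)}.
$$
The number $D_t=-\mathbb Ee_t$ is an expected relative entropy, so it is nonnegative. We write $\ell(I)$, $e(I)$ and $D(I)$ for sums over an interval $I$. Since $\mathbb E\exp e(I)=1$ and $e^x-1-x\ge\frac13\min(x^2,1)$,
$$
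\mathbb E|e(I)|\le2+D(I),\qquad\mathbb E\min(e(I)^2,1)\le3D(I).\tag{8}
$$

**Lemma 4.** *If $A_0$ is large and $\varepsilon$ is small, the following hold, with constants independent of $\varepsilon$ and $N$.*

*(a) $\sum_{t\le n}D_t\le C\varepsilon n$.*

*(b) The estimate $\hat\mu_t=\mathbb E[\mu_t|u_t,M_{t-1},y_t]$ satisfies $\mathbb E(\mu_t-\hat\mu_t)^2\le CD_t$.*

*(c) For $1\le m\le N$, $\ \frac1J\sum_{j<J}\mathbb E|X_{t_j+m}-X_{t_j}-m\lambda\kappa u_{t_j+1}|\le W/4$.*

*(d) The events $\mathcal T_j=\{|X_{t_j}-\tau|\le W\}$ satisfy $\frac1J\sum_{j<J}Q(\mathcal T_j)\ge\frac14$.*

*Proof:* The $\xi_t$ are martingale differences with bounded conditional moments. Expanding a quadratic form into martingale differences therefore gives, for deterministic symmetric $\mathbf B$,
$$
\mathbb E\Big(\boldsymbol\xi^T\mathbf B\boldsymbol\xi-\sum_tB_{tt}(1+u_t)\Big)^2\le C\|\mathbf B\|_F^2.\tag{9}
$$

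(a) Let $q=\prod_tq_t$, and let $p_1$ be the density under $H_1$. Apply (9) to $\mathbf B=\mathbf T_n(G)^T\boldsymbol\Sigma_1^{-1}\mathbf T_n(G)$. By Theorem 1, $\sum_t|B_{tt}-\langle F_*/F_1\rangle|=o(n)$. Using (6) and $u_t-\log(1+u_t)\le4\varepsilon$, we get
$$
\log\frac q{p_1}=nE-(1-\lambda)\kappa\sum_tu_t+\frac12\sum_t\big(u_t-\log(1+u_t)\big)+o_Q(n)\le n(E-3\varepsilon)+o_Q(n).
$$
The miss probability is at most $2e^{-n(E-\varepsilon)}$. A change of measure for each $\tau$ gives
$$
Q(\text{declare }H_0)\le o(1)+2e^{n(E-2\varepsilon)}e^{-n(E-\varepsilon)}=o(1).
$$
Thus $\mathbb EV_n=o(n)$. The bound on the false alarm probability gives $V_0\le-n(E-\varepsilon)+\log3$. Finally, $\mathbb E\sum_ty_t^2=\langle F_*\rangle(1+K_0\varepsilon)n+o(n)$, so (6) gives $\mathbb E\sum_t\ell_t\le n(E+C\varepsilon)$. The claim follows from
$$
\sum_tD_t=\mathbb E\sum_t\ell_t-\mathbb EV_n+V_0.
$$

(b) The density $q_t$ is determined by $(\mu_t,u_t)$, while $\pi_t$ depends on the past only through $M_{t-1}$. The variational formula for mutual information gives $I(\mu_t;y_t|u_t,M_{t-1})\le D_t$. Now apply Lemma 1 conditionally on $(u_t,M_{t-1})$.

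(c) Let $I=(t_j,t_j+m]$ and $u=u_{t_j+1}$. As a quadratic form in $\boldsymbol\xi$, the sum $\sum_{t\in I}y_t^2$ has bounded norm and rank at most $N$. Its diagonal term in (9) is $\sum_{t\in I}\sum_{0\le i<t}G_i^2(1+u_{t-i})$. Comparing this with $m(1+u)\langle F_*\rangle$ and using (6), we find
$$
\mathbb E|\ell(I)-m(E+\lambda\kappa u)|\le C\Big(\sqrt N+\varepsilon N+\eta\sum_i\min(i,N)G_i^2+N\sum_{i>t_j}G_i^2\Big).
$$
Here $\sqrt N\le\eta N/\sqrt{A_0}$, and $\sum_i\min(i,N)G_i^2=o(N)$ as $N\to\infty$. The average of the last term over $j$ tends to zero as $n\to\infty$. So the right side averages to at most $W/8$. By (8) and (a), $\mathbb E|e(I)|$ averages to at most $2+C\varepsilon N\le W/8$.

(d) Let $\mathrm{err}_j$ be the quantity inside the absolute value in (c), with $m=N$. Apart from this error, block $j$ moves $X$ by $W$ in the direction of $\tau$. Hence
$$
|X_{t_{j+1}}-\tau|\le|X_{t_j}-\tau|-W+2W\,\mathbf 1_{\mathcal T_j}+|\mathrm{err}_j|.
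$$
Sum over $j$, take expectations, and use (c) and $|X_0-\tau|\le WJ/4$. ∎

### 3.3 Lower Bounds on the Memory

Lemma 4 says that the score can be steered over a range of order $\eta n$ while the state continues to predict the input to accuracy $\eta$. The first bound shows that the costs of these tasks multiply.

**Proposition 1.** *Let $f$ be bounded and let $1\le k\le d$ be finite. There is $c_k>0$ such that, for all sufficiently small $\varepsilon$ and then all large $n$, (7) implies $S\ge c_k\,n\,\varepsilon^{-k/2}$.*

*Proof:* Constants in this proof may depend on $k$. Take $N=\lceil A_0/\varepsilon\rceil$, so that $W\asymp1/\eta$. By Lemma 3 and Theorem 2, there is $L\ge k+2$ for which $\boldsymbol\Gamma=[a_{i+l-1}]_{i,l=1}^L$ has rank at least $k$.

For $j<J$ and $N/2\le t-t_j\le3N/4$, put
$$
I_1=(t_j,t-L],\qquad I_2=(t-L,t],\qquad I_3=(t,t+L].
$$
Let $\mathcal G$ be the event that $\mathcal T_j$ occurs together with the five conditions
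$$
|X_t-X_{t_j}|\le\Lambda/\eta,\qquad|e(I_1)|\le\Lambda,\qquad|e(I_2)|\le\Lambda\eta,
$$
$$
\max_{i\in I_2\cup I_3}(|y_i|+|\zeta_i|)\le\Lambda,\qquad\max_{i\in I_3}|\mu_i-\hat\mu_i|\le\Lambda\eta.
$$
On average over $(j,t)$, Lemma 4(a) gives $D(I_1)\le C$ and $D(I_2\cup I_3)\le C\varepsilon$. By (8), Lemma 4 and Markov's inequality, each condition fails with average probability at most $1/40$ if $\Lambda$ is a large constant. By Lemma 4(d), we can fix $(j,t)$ with $Q(\mathcal G)\ge1/8$.

Fix a state $v$. We bound $Q(M_t=v,\mathcal G)$ by three successive conditionings.

*The target.* The event forces $|\tau-X_t(v)|\le C/\eta$. This has probability at most $C/(\eta^2n)$.

*The interval $I_1$.* Condition on $\tau$ and the data up to $t_j$. This fixes $V_{t_j}$ and the control $u$ of the block. On $\mathcal G$, the terms $e(I_1)$, $\ell(I_2)$ and $e(I_2)$ are bounded. So the event forces
$$
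|\ell(I_1)-V_t(v)+V_{t_j}|\le C.
$$
Let $m=|I_1|\ge N/4$. The variable $\ell(I_1)$ is a quadratic polynomial in $(\zeta_i)_{i\in I_1}$ with Hessian $(1+u)\mathbf T_m(G)^T\mathbf T_m(G)-\mathbf I$. This matrix has bounded norm, and by (6) its trace is at least $\lambda\kappa m$ for small $\varepsilon$. Hence at least $cm$ of its eigenvalues exceed $c$. The characteristic function of $\ell(I_1)$ at $x$ therefore has modulus at most $(1+cx^2)^{-cm}$. By Fourier inversion, its density is at most $C/\sqrt m$. The conditional probability is thus at most $C\eta$.

*The intervals $I_2$ and $I_3$.* Condition further on the data up to $t-L$. The next $2L$ samples have joint density at most one, and on $\mathcal G$ they lie in a fixed cube. Fix the samples in $I_3$. Together with $M_t=v$, they determine $\hat\mu_i$ for all $i\in I_3$. Write $\mathbf x=(y_t,\dots,y_{t-L+1})^T$. Then $(\mu_i)_{i\in I_3}$ equals $\boldsymbol\Gamma\mathbf x$ plus a known vector. So the event confines $\boldsymbol\Gamma\mathbf x$ to a given cube of side $2\Lambda\eta$. It also confines $\ell(I_2)=V_t(v)-V_{t-L}-e(I_2)$ to a given interval of length $2\Lambda\eta$.

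As a polynomial in the samples of $I_2$, the variable $\ell(I_2)$ has Hessian
$$
\mathbf I-\frac{\mathbf T_L(1/G)^T\mathbf T_L(1/G)}{1+u}\ \succeq\ \mathbf I-\frac{\mathbf T_L(1-\lambda h)}{1+u}\ \succeq\ \lambda\mathbf T_L(h)-2\eta\mathbf I\ \succeq\ c\,\mathbf I.
$$
The last step holds for small $\varepsilon$, because $h\ge0$ is not almost everywhere zero.

Use $k$ independent entries of $\boldsymbol\Gamma\mathbf x$ as the first $k$ coordinates of a fixed linear coordinate system. They range over a set of volume at most $C\eta^k$. Fix all coordinates except two of the others. The constraint on $\ell(I_2)$ restricts these two to an elliptic annulus of area at most $C\eta$. The remaining coordinates and the samples in $I_3$ are bounded. Hence the conditional probability is at most $C\eta^{k+1}$.

Multiplying the three bounds gives $Q(M_t=v,\mathcal G)\le C\eta^k/n$. Summing over $v$ gives $1/8\le CS\eta^k/n$. ∎

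The constant $c_k$ is not controlled as $k$ grows. For a uniform bound, we show that a finite-state machine can imitate a filter only if the filter is close to a rational one.

**Lemma 5.** *Let $Y_1,\dots,Y_N$ be i.i.d. $\mathcal N(0,1)$ and independent of a random element $\Omega$. Let $M_t$ be discrete, with $M_0$ a function of $\Omega$, and let $(M_t,U_t)$ be a function of $(\Omega,M_{t-1},Y_t)$. Suppose that $H(M_t|\Omega)\le\bar H$ for all $t$, and that for some $\delta>0$*
$$
\sum_{t\le N}\mathbb E\Big(U_t-\sum_{j<t}a_jY_{t-j}\Big)^2\le\delta N,\qquad\sum_j\min(j,N)a_j^2\le\delta N.
$$
*Then $\sum_{k\ge0}\log^+\big(\rho_k(a)/(3\sqrt\delta)\big)\le\bar H$.*

*Proof:* We may center the $U_t$. Concatenate independent copies of the system along $\mathbb Z$, and let $\Omega$ now denote all the copies. Put $a'=\sum_{j\le N}a_jz^j$, so that $\|a-a'\|^2\le\delta$.

The error process $\mathcal E=U-a'*Y$ is centered, finitely dependent and $N$-periodic in law. Its variance, averaged over a period, is at most $2\delta$. Indeed, the terms of $a'*Y$ that come from the previous block are independent of the current block, and they add at most $\delta$. The period-averaged covariances of $\mathcal E$ are the coefficients of a nonnegative trigonometric polynomial $\Phi$. Let $O$ be the spectral factor of $\Phi+\delta$. Then $\|O\|^2\le3\delta$, and for every summable filter $\phi$
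$$
\frac1N\sum_{t=1}^N\mathbb E(\phi*\mathcal E)_t^2=\langle|\phi|^2\Phi\rangle\le\|\phi\bar O\|^2.\tag{10}
$$

The Hankel matrix of $a'/\bar O$ has finite rank. Let $\sigma_i$ be its singular values, and consider those with $\sigma_i>1$. The singular vectors give orthonormal polynomials $\alpha_i$ in strictly negative powers of $z$, and orthonormal polynomials $\beta_i$ in nonnegative powers. They have the property that the part of $\alpha_ia'/\bar O$ in nonnegative powers is $\sigma_i\beta_i$.

The filter $\phi^{(i)}=\alpha_i/(\sigma_i\bar O)$ contains only negative powers. So $(\phi^{(i)}*U)_t$ involves only outputs after time $t$, and it is a function of $(\Omega,M_t,Y_{>t})$. Moreover,
$$
(\phi^{(i)}*U)_t=(\beta_i*Y)_t+(\phi^{(i)}*\mathcal E)_t+\text{a function of }Y_{>t}.
$$
The variables $(\beta_i*Y)_t$ are i.i.d. $\mathcal N(0,1)$ and independent of $(\Omega,Y_{>t})$. The Gaussian rate-distortion bound therefore gives
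$$
\bar H\ge I\big(((\beta_i*Y)_t)_i\,;\,M_t,\Omega,Y_{>t}\big)\ge-\frac12\sum_i\log\mathbb E(\phi^{(i)}*\mathcal E)_t^2.
$$
Average over $t$, and use Jensen's inequality and (10). Since $\|\phi^{(i)}\bar O\|=1/\sigma_i$, we obtain $\bar H\ge\sum_i\log^+\sigma_i$.

By Theorem 2, $|a'/\bar O-R-\bar\chi|\le\sigma_k$ for some $R\in\mathcal R_k$ and $\chi\in H^\infty$. Multiplying by $\bar O$ and applying $[\cdot]_+$ gives $\|a'-[\bar OR]_+\|\le\sigma_k\sqrt{3\delta}$. By (2),
$$
\rho_k(a)\le\sqrt\delta+\sigma_k\sqrt{3\delta}\le3\sqrt\delta\max(1,\sigma_k).
$$
The lemma follows. ∎

**Proposition 2.** *Assume (3). For all sufficiently small $\varepsilon$ and then all large $n$, (7) implies*
$$
\log\frac Sn\ge\sum_{k\ge0}\log^+\frac{\rho_k}{C\sqrt\varepsilon}-C\log\frac1\varepsilon.
$$

*Proof:* Take $N=\lceil\varepsilon^{-1/\gamma}\rceil$, which exceeds $A_0/\varepsilon$ for small $\varepsilon$. By Lemma 4(a) and (d), some block $j$ has $Q(\mathcal T_j)\ge1/8$ and $D((t_j,t_{j+1}])\le C\varepsilon N$. Let $\mathcal F=(\tau,y_1,\dots,y_{t_j})$, and work under $Q'=Q(\cdot|\mathcal T_j)$. Conditional laws given $\mathcal F$ are unchanged. Expectations of nonnegative variables grow by a factor of at most 8.

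For $t$ in the block, give state $v$ the weight $g(v)=(1+|X_t(v)-\tau|)^{-2}$. Since $\tau$ is uniform under $Q$, we have $\mathbb E'\sum_vg(v)\le CS/(\eta n)$. Also $\mathbb E'|X_t-\tau|\le CN$, by (8) and $\mathbb E|\ell_i|\le C$. The inequalities of Gibbs and Jensen give
$$
H(M_t|\mathcal F)\le-\mathbb E'\log g(M_t)+\mathbb E'\log\sum_vg(v)\le\log\frac Sn+C\log\frac1\varepsilon.\tag{11}
$$

Given $\mathcal F$, the block of samples is Gaussian with covariance $(1+u)\mathbf T_N(G)\mathbf T_N(G)^T$. This matrix dominates $\frac12\mathbf I$, because $|1/G|\le1$. So the block can be represented as $Y/\sqrt2+Y'$, where $Y\sim\mathcal N(0,\mathbf I)$ is independent of $\Omega=(\mathcal F,Y')$.

Number the times in the block from 1. Then $\sqrt2\mu_t$ equals $\sum_{i<t}a_iY_{t-i}$ plus a function of $\Omega$. Subtract that function from $\sqrt2\hat\mu_t$ to define $U_t$. By Lemmas 3 and 4(b), the hypotheses of Lemma 5 hold with $\delta=C\varepsilon$ and with $\bar H$ equal to the right side of (11). Since $\rho_k(a)\asymp\rho_k$, the proposition follows. ∎

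### 3.4 Quantized Recursive Detectors

Put $m_0=1/(2\|F_1\|_\infty)$. Let $\tilde h$ be a real function with $-m_0\le\tilde h\le1$ and $\tilde h_j=\mathbf c^T\mathbf A^{j-1}\mathbf b$ for $j\ge1$. Put $\tilde\kappa=\frac12\langle\tilde hF_*\rangle$. Started from zero, the recursion
$$
Z_t=Z_{t-1}+\tfrac12\tilde h_0y_t^2+y_t\,\mathbf c^T\mathbf x_{t-1}-\tilde\kappa,\qquad\mathbf x_t=\mathbf A\mathbf x_{t-1}+\mathbf by_t\tag{12}
$$
computes
$$
\mathcal L_t(\mathbf y)=\frac12\sum_{i,l\le t}\tilde h_{i-l}\,y_iy_l-t\tilde\kappa.
$$
Our detectors are finite-precision versions of (12) that declare $H_1$ when $Z_n\ge0$. With $\lambda_0=\lambda$ and $\lambda_1=\lambda-1$, an error under $H_j$ then implies $\lambda_jZ_n\ge0$.

The bounds on $\tilde h$ make $\boldsymbol\Sigma_j^{-1}-\lambda_j\mathbf T_n(\tilde h)$ uniformly positive definite. Also $1/F_j-\lambda_jh=1/F_*$. Theorem 1, Taylor's formula and (6) give
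$$
\begin{aligned}
\lim_n\frac1n\log\mathbb E_je^{\lambda_j\mathcal L_n(\mathbf y)}
&=-\lambda_j\tilde\kappa-\frac12\Big\langle\log\frac{F_j}{F_*}\Big\rangle-\frac12\big\langle\log\big(1-\lambda_j(\tilde h-h)F_*\big)\big\rangle\\
&\le-E+C\|\tilde h-h\|^2.
\end{aligned}\tag{13}
$$
The choice of $\tilde\kappa$ cancels the first-order term.

To keep the registers bounded, we replace large samples by zero. The next lemma bounds the cost.

**Lemma 6.** *Let $\mathbf y\sim\mathcal N(0,\boldsymbol\Sigma)$ and let $\mathbf B$ be symmetric. Suppose that $c_1\mathbf I\preceq\boldsymbol\Sigma^{-1}-\boldsymbol\Pi\mathbf B\boldsymbol\Pi\preceq C_1\mathbf I$ for every diagonal $0$–$1$ matrix $\boldsymbol\Pi$. Let $0<\delta_i\le\delta\le1$ and $\hat y_i=y_i\mathbf 1\{|y_i|\le\delta_i^{-1/4}\}$. Then, for $C_2\ge0$,*
$$
\mathbb E\exp\Big(\tfrac12\hat{\mathbf y}^T\mathbf B\hat{\mathbf y}+C_2\sum_i\delta_i^2\hat y_i^6\Big)\le e^{C\delta^2n}\,\mathbb E\exp\big(\tfrac12\mathbf y^T\mathbf B\mathbf y\big),
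$$
*where $C$ depends only on $c_1,C_1,C_2$.*

*Proof:* Let $g_i=C\delta^2e^{c_1y_i^2/4}$ with $C$ large. If $y_i$ is discarded, then $1\le\delta^2y_i^8\le g_i$. If it is kept, then $\delta_i^2y_i^6\le1$, and so $\exp(C_2\delta_i^2y_i^6)\le1+g_i$. Let $\boldsymbol\Pi_I$ set the coordinates in $I$ to zero. The integrand on the left is at most
$$
\sum_{I\subseteq I'\subseteq\{1,\dots,n\}}\exp\big(\tfrac12\mathbf y^T\boldsymbol\Pi_I\mathbf B\boldsymbol\Pi_I\mathbf y\big)\prod_{i\in I'}g_i.
$$
The expectation of each term is a Gaussian integral whose matrix has eigenvalues in $[c_1/2,C_1]$. This matrix differs from $\boldsymbol\Sigma^{-1}-\mathbf B$ only in the rows and columns indexed by $I'$, so the difference has rank at most $2|I'|$. The ratio of the two determinants is therefore at most $(2C_1/c_1)^{2|I'|}$. Each term thus contributes at most $(C\delta^2)^{|I'|}\mathbb E\exp(\frac12\mathbf y^T\mathbf B\mathbf y)$. Summing gives the factor $(1+2C\delta^2)^n$. ∎

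**Proposition 3.** *Assume (3). Let $\varepsilon$ be sufficiently small, let $k\ge1$, and suppose that $\rho_k^2\le\varepsilon$. Then a deterministic version of (12), of order at most $k$ and with $S\le n\varepsilon^{-Ck}$, has error exponent at least $E-C\varepsilon$.*

*Proof:* Truncating the series for $f$ shows that $\rho_k^2\le Ck^{-\gamma}$. So we may assume $k\le C\varepsilon^{-1/\gamma}$.

An $L^2$ approximant of $h$ need not satisfy the bounds required of $\tilde h$, so we approximate a spectral factor instead. Let $P$ be the spectral factor of $(1+m_0)F_1-1$. Then $h=1-(1+m_0)/(1+|P|^2)$. By Lemma 2, there is $K\in P(0)+\mathcal R_k$ with $\|K-P\|\le C\sqrt\varepsilon$. Put
$$
h'=1-\frac{1+m_0}{1+|K|^2}.
$$
Then $-m_0\le h'\le1$ and $\|h'-h\|\le C\sqrt\varepsilon$. Also $[h']_+\in\mathcal R_k$, by (2) and Lemma 2 applied to $1+|K|^2$.

Let $N=\lceil\varepsilon^{-1/\gamma}\rceil$, $\varrho=1-1/N$ and $\tilde h_j=\varrho^{|j|}h'_j$. This is convolution with a Poisson kernel, so it preserves the bounds on $h'$ and does not increase $L^2$ distances. Since $(1-\varrho^j)^2\le\min(j,N)/N$, Lemma 3 gives $\|\tilde h-h\|\le C\sqrt\varepsilon$.

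Take a minimal realization of $[h']_+$ whose controllability Gramian is the identity. It satisfies $\mathbf A\mathbf A^T+\mathbf b\mathbf b^T=\mathbf I$ and $|\mathbf c|=\|[h']_+\|\le1$. Multiplying $\mathbf A$ and $\mathbf c$ by $\varrho$ gives a realization of $[\tilde h]_+$ with $\|\mathbf A\|\le\varrho$ and $|\mathbf b|,|\mathbf c|\le1$.

Run (12) on $\hat y_t=y_t\mathbf 1\{|y_t|\le\varepsilon^{-1/8}\}$. Round $\mathbf x_t$ to a grid of mesh $\varepsilon^2/(N\sqrt k)$, and round $Z_t$ to $\varepsilon\mathbb Z$. The accumulated error in $\mathbf x_t$ is at most $\varepsilon^2$, so $|Z_n-\mathcal L_n(\hat{\mathbf y})|\le2\varepsilon n$. Moreover, $|\mathbf x_t|\le2N/\varepsilon$ and $|Z_t|\le CnN/\varepsilon^2$, which gives the bound on $S$. Lemma 6, with $\delta_i=\sqrt\varepsilon$, and (13) give $\mathbb E_je^{\lambda_jZ_n}\le e^{-n(E-C\varepsilon)+o(n)}$. ∎

For a rational spectrum, this construction does not give the right power of $\varepsilon$. Two changes remove the waste. The filter grid is made coarser far from the origin. All grids are made coarser once the accumulator has strayed far from the threshold, since an error is then less likely.

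**Proposition 4.** *Let $1\le d<\infty$. For all sufficiently small $\eta>0$, there are detectors with $S\le Cn\eta^{-d}$ and error exponent at least $E-C\eta^2$.*

*Proof:* Take $\tilde h=h$, so that $\tilde\kappa=\kappa$. By Lemma 3, $[h]_+$ has a realization of dimension $d$. After a change of basis, $\|\mathbf A\|\le\varrho$ for some $\varrho\in[\frac12,1)$. Fix a small constant $\delta_0$ and a large constant $K_1$. We may assume that $\delta_0/\eta$ is a power of two.

The detector stores $(\delta,\mathbf x,Z)$, where $\delta\in\{\eta,2\eta,\dots,\delta_0\}$ is the current precision. It starts from $(\eta,0,0)$. Every rounding is random and unbiased, to one of the two neighboring grid points, independently in each coordinate. At time $t$ it does the following.

1. Evaluate (12) with $\hat y_t=y_t\mathbf 1\{|y_t|\le\delta^{-1/4}\}$ in place of $y_t$.
2. Round $Z_t$ to $\delta\mathbb Z$. Round $\mathbf x_t$ to $\delta m^2\mathbb Z^d$, where $m$ is the least of $1,2,4,\dots$ with $m\ge|\mathbf x_t|$.
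3. If $|Z_t|>K_1\delta n$ and $\delta<\delta_0$, double $\delta$ and reset $\mathbf x_t$ to zero. If instead $|Z_t|>K_1\delta n$ and $\delta=\delta_0$, stop and decide arbitrarily.

*Number of states.* As long as all rounding errors in $\mathbf x$ have norm at most one,
$$
m\le C\Big(1+\sum_l\varrho^{t-l}|\hat y_l|\Big)\le C\delta^{-1/4},\tag{14}
$$
where $l\le t$ runs over the times since the last reset. The next error is then at most $\sqrt d\,\delta m^2\le C\delta_0^{1/2}\le1$. So (14) always holds, and $\delta m\le1$. At precision $\delta$, the vector $\mathbf x$ takes at most
$$
\sum_{m=1,2,4,\dots}\Big(\frac5{\delta m}\Big)^d\le C\delta^{-d}
$$
values. The increments of $Z$ are bounded independently of $n$. So for large $n$, the stored $Z$ lies in $\frac\delta2\mathbb Z\cap[-K_1\delta n,K_1\delta n]$, even just after a doubling. Summing over $\delta$ gives $S\le Cn\eta^{-d}$.

*A fixed schedule.* The times at which $\delta$ doubles can be chosen in only polynomially many ways in $n$. Fix one such schedule. Let $\delta_i$ be its precision at time $i\ge1$, and let $\delta$ be its largest precision. Consider the recursion that follows this schedule regardless of $Z$ and never stops. It agrees with the detector whenever the detector follows the schedule, up to the time of stopping.

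Condition on $\mathbf y$, which now fixes $\hat{\mathbf y}$, and put $\Upsilon_i=\sum_l\varrho^{|i-l|}|\hat y_l|$. The difference $Z_t-\mathcal L_t(\hat{\mathbf y})$ is a linear combination of the rounding errors, plus a term due to resets that is bounded independently of $n$. The rounding errors are martingale differences. The error in $Z_i$ is at most $\delta_i$. The error in $\mathbf x_i$ is at most $C\delta_i(1+\Upsilon_i)^2$, and its coefficient has norm at most $C\Upsilon_i$.

By Jensen's inequality, $\Upsilon_i^6\le C\sum_l\varrho^{|i-l|}\hat y_l^6$. The pairs $(i,l)$ separated by a doubling contribute a total that is bounded independently of $n$. Applying Hoeffding's lemma successively gives, for $|\vartheta|\le\delta$,
$$
\log\mathbb E\big[e^{\lambda_jZ_n+\vartheta Z_t}\,\big|\,\mathbf y\big]\le\lambda_j\mathcal L_n(\hat{\mathbf y})+\vartheta\mathcal L_t(\hat{\mathbf y})+C\delta^2n+C\sum_i\delta_i^2\hat y_i^6+o(n).
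$$
For small $\delta_0$, Lemma 6 applies. It removes the hats and the sixth powers at the cost of a factor $e^{C\delta^2n}$.

Now tilt the law under $H_j$ by $e^{\lambda_j\mathcal L_n}$. The result is a centered Gaussian law. Its covariance is bounded in norm and lies within $o(\sqrt n)$ of $\mathbf T_n(F_*)$ in Frobenius norm. Since $\langle hF_*\rangle=2\kappa$, the tilted mean of $\mathcal L_t$ is $o(n)$, uniformly in $t\le n$. The tilted mean of $e^{\vartheta\mathcal L_t}$ is therefore at most $e^{C\vartheta^2n+o(n)}$. Combining this with (13),
$$
\mathbb E_je^{\lambda_jZ_n+\vartheta Z_t}\le e^{-nE+C\delta^2n+o(n)}.\tag{15}
$$
The same argument with $\lambda_j$ replaced by zero gives $\mathbb E_je^{\vartheta Z_t}\le e^{Cn}$. These constants do not depend on $K_1$.

*Error probability.* If no doubling and no stop occurs, (15) with $\vartheta=0$ gives the bound $e^{-n(E-C\eta^2)+o(n)}$.

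If the last doubling, to $\delta$, occurs at time $t$, then $|Z_t|>K_1\delta n/2$. By (15) with $\vartheta=\pm\delta$, the probability of this together with $\lambda_jZ_n\ge0$ is at most
$$
2\exp\{-nE-(K_1/2-C)\delta^2n+o(n)\}.
$$
Finally, stopping at a given time has probability at most $2e^{-K_1\delta_0^2n+Cn}$.

For large $K_1$, the last two bounds are at most $e^{-nE+o(n)}$. A union bound over schedules and stopping times completes the proof. ∎

*Proof of Theorem 3:* Every $\varepsilon>\max(0,E\Delta(b))$ admits detectors with $S\le2^bn$ that satisfy (7) for all large $n$. If $\varepsilon$ is small, Proposition 1 gives $2^b\ge c_k\varepsilon^{-k/2}$ for each finite $k\le d$. This proves the lower bounds. Proposition 4, with $\eta$ a suitable multiple of $2^{-b/d}$, proves the upper bound. The cases in which $\varepsilon$ or $\eta$ is not small are absorbed in the constants. ∎

*Proof of Theorem 4:* For $\varepsilon$ as in the previous proof, Proposition 1 with $k=1$ gives $\log(1/\varepsilon)\le Cb$. Since $\rho_i$ is nonincreasing, Proposition 2 then gives
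$$
k\log^+\frac{\rho_{k-1}}{C\sqrt\varepsilon}\le Cb.
$$
This is the left inequality in (4). The right inequality is Proposition 3 with $\varepsilon=\max(\rho_k^2,e^{-cb/k})$, and it is trivial if this number is not small.

Let $\Psi$ be the minimum in (5). It tends to infinity with $b$, because $\rho_k\to0$. The left inequality in (4) gives $\log(1/\Delta(b))\le C\Psi$ for large $b$. Conversely, let $k=\lfloor2b/\Psi\rfloor$. For large $b$ we have $k\ge1$, since $\Psi\le b+\log(1/\rho_0)$. Then $b/k\ge\Psi/2$. Also $b/(k+1)<\Psi/2$, which forces $\log(1/\rho_k)>\Psi/2$. The right inequality in (4) now gives $\Delta(b)\le Ce^{-c\Psi}$. ∎

Taking $k=\lceil b\rceil$ in (4) gives $\rho_k^2\le C\Delta(b)$. So under (3), by Proposition 3, a recursion (12) of order at most $\lceil b\rceil$, run at sufficient precision, loses at most a constant multiple of what the best detector with $\log_2n+b$ bits loses.

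## 4. EXAMPLES

### 4.1 Gauss–Markov and Triangularly Correlated Signals

These are the two signals examined in [1]. If $r_j=r_1^{|j|}$ with $0<r_1<1$, then $d=1$ and $\Delta(b)\asymp4^{-b}$. Up to a bounded factor, each further bit divides the loss by four.

If $r_j=(1-|j|/M)^+$ with an integer $M\ge2$, then $[f]_+$ is a polynomial of degree $M-1$, so $d=M-1$. As $\varepsilon\to0$, efficiency $1-\varepsilon$ requires, and is attained with,
$$
\log_2n+\frac{M-1}2\log_2\frac1\varepsilon+O(1)\quad\text{bits}.
$$

### 4.2 Band-Limited Signal

Let $f=\pi/\omega_0$ for $|\omega|\le\omega_0$ and $f=0$ elsewhere, where $0<\omega_0<\pi$. Condition (3) holds. Vyacheslavov [22] proved that, for $1\le p<\infty$, the distance in $L^p[-1,1]$ from $\operatorname{sgn}x$ to the rational functions of degree $k$ is of order $k^{1/(2p)}e^{-\pi\sqrt{k/p}}$.

The spectrum is an affine function of $\operatorname{sgn}x$, with $x=(\cos\omega-\cos\omega_0)/2$. If $\phi$ is a rational function of degree $k$ in $x$ without poles on $[-1,1]$, then $[\phi]_+\in\mathcal R_k$. For uniform $\omega$, the density of $x$ is in $L^{3/2}$. Hölder's inequality and the case $p=6$ give $\rho_k\le Ce^{-c\sqrt k}$.

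Conversely, if $R\in\mathcal R_k$, then $1+R+\bar R$ is rational of degree at most $2k$ in $\tan((\omega-\omega_0)/2)$. The case $p=2$, applied on a fixed interval around the jump, gives $\rho_k\ge ce^{-C\sqrt k}$.

The minimum in (5) is therefore of order $b^{1/3}$, and
$$
\Delta(b)=\exp\big(-\Theta(b^{1/3})\big).
$$
Equivalently, efficiency $1-\varepsilon$ takes $\log_2n+\Theta(\log^3(1/\varepsilon))$ bits.

### 4.3 Lacunary Correlation

A continuous spectrum can be much more expensive. Let $f=1+c_\alpha\sum_{i\ge0}2^{-i\alpha}\cos(2^i\omega)$, where $0<\alpha<1$ and $c_\alpha>0$ is small enough that $f\ge0$. Truncation gives (3) and $\rho_k\le Ck^{-\alpha}$.

For the reverse bound, let $R=p/q\in\mathcal R_k$ and $B=z^kq(1/z)/q(z)$. This is a Blaschke product of degree $k$, so $\sum_lB_l^2=1$ and $\sum_llB_l^2=k$. Since $[\bar BR]_+=0$, we have $\|[f]_+-R\|\ge\|[\bar Bf]_+\|$.

Choose a power of two $m\in[64k,128k)$, and consider the coefficients of $\bar Bf$ with indices in $(m/2,m]$. Apart from the factor $c_\alpha/2$, the frequency $m$ contributes a vector of norm at least $m^{-\alpha}(1-2k/m)^{1/2}$. Each frequency $2^i>m$ contributes norm at most $m^{-\alpha}(k/2^{i-1})^{1/2}$. The sum has norm at least $m^{-\alpha}/2$. Thus $\rho_k\asymp k^{-\alpha}$, and (4) gives, for large $b$,
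$$
c\,b^{-2\alpha}\le\Delta(b)\le C\,(b/\log b)^{-2\alpha}.
$$

### 4.4 Banded Quadratic Detector

We finally compare these limits with the detectors of [1, 3].

**Proposition 5.** *Let $f$ have bounded variation, and fix $m\ge1$. Suppose that a detector declares $H_1$ when $\mathbf y^T\mathbf B_n\mathbf y$ reaches a threshold, where $\mathbf B_n$ has bandwidth $2m+1$. Then $1-\mathrm{ARE}\ge c\sum_{j>m}h_j^2$, with $c$ independent of $m$.*

*Proof:* Let $\phi=\sum_{|j|>m}h_jz^j$. It is bounded uniformly in $m$, because $h$ has bounded variation. For a small constant $c_0$, consider the Gaussian laws with spectra $F_\pm=F_*\pm c_0\phi$. Their covariances agree up to lag $m$, so they give the statistic the same mean.

A centered Gaussian quadratic form has fourth moment at most 15 times its squared variance. Hence it is nonnegative, and also nonpositive, with probability bounded below by an absolute constant. So for each $n$, either $H_1$ is declared with probability at least $c$ under $F_-$, or $H_0$ is declared with probability at least $c$ under $F_+$.

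The relevant log-likelihood ratios have variance $O(n)$. By a change of measure, the error exponent is at most $\max\{\mathcal D(F_-\|F_0),\mathcal D(F_+\|F_1)\}$, where
$$
\mathcal D(\Phi\|\Phi')=\tfrac12\big\langle\Phi/\Phi'-1-\log(\Phi/\Phi')\big\rangle.
$$
By (6), $\mathcal D(F_*\|F_j)=E$. The derivative of $\mathcal D(\cdot\|F_j)$ at $F_*$ in the direction $\phi$ is $\frac12\lambda_j\langle h\phi\rangle=\frac12\lambda_j\|\phi\|^2$. Both divergences are therefore at most $E-(cc_0-Cc_0^2)\|\phi\|^2$. Taking $c_0$ small proves the claim. ∎

For the band-limited signal, $h$ is a multiple of $f$, so $\sum_{j>m}h_j^2\asymp1/m$. A banded detector therefore needs at least $c/\varepsilon$ lags to reach efficiency $1-\varepsilon$, even in exact arithmetic. The recursive detector reaches it with $\log_2n+O(\log^3(1/\varepsilon))$ bits in total.

## 5. CONCLUSIONS

We have related the best efficiency of one-pass detection of a correlated Gaussian signal in white noise to rational approximation of its autocorrelation. For a rational spectrum of order $d\ge1$, efficiency $1-\varepsilon$ takes $\Theta(n\varepsilon^{-d/2})$ states for small $\varepsilon$. Among bounded nonconstant spectra, only the rational ones allow the loss to fall exponentially in the number of bits beyond $\log_2n$. Under the tail condition (3), formula (5) gives the logarithm of the loss up to a constant factor, and quantized linear recursions attain it.

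All results take $n\to\infty$ first, with the spectrum and the SNR fixed. We have not determined the leading constants in Theorem 3 or in (5), or their dependence on the SNR.

## REFERENCES

1. Y. Sung, L. Tong and H. V. Poor, "Optimal and suboptimal detection of Gaussian signals in noise: Asymptotic relative efficiency," arXiv:cs/0507018, 2005.
2. F. C. Schweppe, "Evaluation of likelihood functions for Gaussian signals," *IEEE Trans. Inform. Theory* 11, 1965.
3. H. V. Poor and C.-I Chang, "A reduced-complexity quadratic structure for the detection of stochastic signals," *J. Acoust. Soc. Am.* 78, 1985.
4. T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.* 40, 1969.
5. M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.* 41, 1970.
6. T. Berg, O. Ordentlich and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.
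7. W. P. Tay, J. N. Tsitsiklis and M. Z. Win, "On the subexponential decay of detection error probabilities in long tandems," *IEEE Trans. Inform. Theory* 54, 2008.
8. Z. Wu, Z. Wang and M. Deng, "The cost of working memory in streaming mean estimation," arXiv:2610.39540, 2026.
9. J. Villard and P. Bianchi, "High-rate vector quantization for the Neyman–Pearson detection of correlated processes," arXiv:1004.5529, 2010.
10. A. Penacho Riveiros, M. Barreau and N. Bastianello, "Detectability analysis in linear Gaussian systems using finite memory detectors," arXiv:2612.03600, 2026.
11. C. T. Mullis and R. A. Roberts, "Synthesis of minimum roundoff noise fixed point digital filters," *IEEE Trans. Circuits Syst.* 23, 1976.
12. F. Creutzig, A. Globerson and N. Tishby, "Past-future information bottleneck in dynamical systems," *Phys. Rev. E* 79, 2009.
13. Y. Song, "The cost of long memory: State, context, and stability complexity in sequence models," arXiv:2610.08816, 2026.
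14. P. Feng and C. Meng, "Recursive memory for prediction and generation," arXiv:2611.13760, 2026.
15. M. Braverman, S. Garg and D. P. Woodruff, "The coin problem with applications to data streams," *Proc. IEEE FOCS*, 2020.
16. U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, University of California Press, 1958.
17. A. Böttcher and B. Silbermann, *Introduction to Large Truncated Toeplitz Matrices*, Springer, 1999.
18. V. M. Adamjan, D. Z. Arov and M. G. Krein, "Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem," *Math. USSR-Sb.* 15, 1971.
19. K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control* 39, 1984.
20. V. V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.
21. D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory* 51, 2005.
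22. N. S. Vyacheslavov, "On the least deviations of the function sign $x$ and its primitives from the rational functions in the $L_p$ metrics, $0<p\le\infty$," *Math. USSR-Sb.* 32, 1977.
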